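# The Sample Cost of Model-Free Learning in Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-player zero-sum Markov games, model-free algorithms are known to match the sample complexity of model-based algorithms when the target accuracy $\epsilon$ is very small. We show that with passively collected data a restriction on $\epsilon$ is unavoidable, and we locate it. Consider discounted games with effective horizon $H$ under synchronous sampling. Model-based learning needs $\widetilde\Theta(H^3/\epsilon^2)$ samples per state-action triple. We prove that for every $\epsilon\le H^{7/8}$, learning with memory nearly linear in the size of the Q-table needs

$$\widetilde\Theta\left(\frac{H^3}{\epsilon^2}+\frac{H^{5/2}}{\epsilon}\right).$$

The two classes therefore separate at $\epsilon=\sqrt H$. The gap reaches a factor $H^{3/8}$ and remains polynomial up to $\epsilon=\Theta(H)$. The lower bound assumes nothing about the form of the algorithm or its running time. To our knowledge, it is the first unconditional separation between the minimax sample complexities of model-free and model-based learning in a tabular problem. We also attain the upper bound in online episodic self-play, where it gives a Markov $\epsilon$-Nash equilibrium from $\widetilde O(H^3SAB/\epsilon^2)$ episodes for all $\epsilon\le\sqrt H$.

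## 1 Introduction

A model-based learner stores the transitions it has seen and can apply them to any value function later. A model-free learner stores a few numbers per state and action, so it must decide what to extract from a sample when the sample arrives. Whether this costs samples is an old question in reinforcement learning (RL) [2, 3].

The evidence so far suggests that it does not. Variance reduction gave model-free algorithms the optimal rate in Markov decision processes (MDPs) at small accuracies [4, 8]. For discounted MDPs with a generative model, the restriction on the accuracy has now been removed [5]. For zero-sum Markov games with $S$ states, $A$ and $B$ actions and horizon $H$, Feng, Yin, Wang, Yang and Liang [1] matched the model-based rate $\widetilde O(H^3SAB/\epsilon^2)$. Their leading term dominates once $\epsilon\le S^{-5/2}(AB)^{-3/2}H^{-12}$. One might expect better algorithms to remove this restriction too.

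> **Can model-free algorithms match model-based algorithms in zero-sum Markov games at every accuracy?**

For passively collected data, the answer is no. Our contributions are as follows.

**A lower bound for all model-free algorithms.** Under synchronous sampling, every learner with nearly linear memory needs $\widetilde\Omega(H^{5/2}/\epsilon)$ samples per triple for $\sqrt H\le\epsilon\le H^{7/8}$. This holds in turn-based games with two actions per player. A polynomial gap also holds for i.i.d. offline streams, for episodic games, and for learners with polynomially more memory than a Q-table.

**A matching algorithm.** We give a model-free algorithm for general zero-sum games that uses $\widetilde O(H^3/\epsilon^2+H^{5/2}/\epsilon)$ samples per triple at every accuracy.

**Online self-play.** In the setting of [1], we give a model-free algorithm that uses $\widetilde O(SAB(H^3/\epsilon^2+H^{5/2}/\epsilon))$ episodes and returns Markov policies. Our lower bound does not cover this setting, because the learner controls where its samples are drawn.

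### 1.1 Related Work

**Zero-sum Markov games.** In discounted games, model-based learning attains $H^3/\epsilon^2$ samples per triple at every accuracy [11]. The model-free algorithm of [10] does so in turn-based games for $\epsilon\le1$. In online episodic games, the model-based algorithm of [12] attains $H^3SAB/\epsilon^2$ episodes for $\epsilon\le1/S$, and the model-free algorithm of [13] does so after a burn-in of order $SABH^{10}$ samples. V-learning [15] replaces $AB$ by $A+B$ at a higher cost in $H$. With adaptive access to a generative model, episodic games can be solved optimally at every accuracy with little memory [14]. Some restriction on sampling is therefore necessary in our episodic lower bound.

**Single-agent RL.** The rate $H^3/\epsilon^2$ is due to [7]. Model-free algorithms attained it for $\epsilon\le1$ in [8], for $\epsilon\le\sqrt H$ in [9], and for all $\epsilon$ in [5]. See [5, 6] for average reward. Earlier separations concern particular algorithms [16, 17], or restricted access to the state under function approximation [18].

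**Memory lower bounds.** Memory is known to matter in parity learning [21] and convex optimization [22]. Our proof uses a hide-and-seek problem in the style of Shamir [19] and a strong data processing inequality in the style of [20]. These are chained as in pointer chasing [23]. The assert-and-challenge rule in our games is borrowed from refereed games [24]. The main new step is to embed a long chain in a Markov game so that each link costs as much as the entire model-based budget.

## 2 Preliminaries

**Markov games.** A discounted game has $N=SAB$ triples $x=(s,a,b)$, known rewards $r(x)\in[0,1]$, unknown transition laws $P_x$, and an initial state $s_1$. Its discount factor is $\gamma$, and $H=1/(1-\gamma)\ge2$. We write $P_xf$ and $\mathrm{Var}_x(f)$ for the mean and variance of $f$ under $P_x$, and $\mathrm{val}$ for the value of a matrix game. The Nash value satisfies

$$V^*(s)=\mathrm{val}\,Q^*(s,\cdot,\cdot),\qquad Q^*(x)=r(x)+\gamma P_xV^*.$$

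An episodic game has $H$ undiscounted steps. There we include the step in $x=(h,s,a,b)$ and put $N=HSAB$. The *mirrored game* exchanges the players and replaces $r$ by $1-r$.

**Learning objective.** Let $V^{\dagger,\nu}$ and $V^{\mu,\dagger}$ be the values of a min-player policy $\nu$ and a max-player policy $\mu$ against best responses. The pair is an *$\epsilon$-Nash equilibrium* if $V^{\dagger,\nu}(s_1)-V^{\mu,\dagger}(s_1)\le\epsilon$.

**Sampling.** Under *synchronous sampling* [2], each round supplies one independent draw from every $P_x$. In *online self-play*, the learner controls both players and observes episodes that start at $s_1$.

**Definition 2.1 (Memory).** A learner has *memory $\lambda N$* if it carries at most $\lambda N$ bits from one round to the next. Its updates and its final output may be arbitrary randomized, time-dependent functions. It is *model-free* if $\lambda$ is polylogarithmic in the problem parameters.

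The symbols $\widetilde O$, $\widetilde\Omega$, $\widetilde\Theta$ and $\lesssim$ hide polylogarithmic factors, and $C$ denotes a sufficiently large absolute constant.

## 3 Algorithm Design

**Synchronous sampling.** Algorithm 1 combines the monotone variance-reduced iteration of [8] with the truncated increments of [9]. We refresh the reference whenever the values may have moved by $\sqrt H$. This balances the cost of estimating references against the cost of estimating increments. Let $\iota=C\log(NH/(\epsilon\delta))$.

> **Algorithm 1.** Set $V\equiv H$ and $\kappa=1/8$, and let $\nu$ be any stationary policy. Repeat the following epoch.
>
> Put $L=\lceil\min\{H,\sqrt H/\kappa\}\rceil$. For $t=0,\dots,\lceil8H\rceil-1$:
>
> 1. If $L$ divides $t$, use $\lceil C\iota H/\kappa^2\rceil$ fresh rounds to set $\mathsf{Ref}(x)$ to the upper confidence bound on $P_xV$ from Lemma D.3. In that case also set $\mathsf{Adv}(x)=0$.
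> 2. Put $Q(x)=r(x)+\gamma(\mathsf{Ref}(x)-\mathsf{Adv}(x)+\kappa/2)$.
> 3. Let $\mathcal D=\{s:\mathrm{val}\,Q(s,\cdot,\cdot)\le V(s)-\kappa\}$. For $s\in\mathcal D$, decrease $V(s)$ by $\kappa$ and set $\nu(s)$ to a minimax strategy of $Q(s,\cdot,\cdot)$.
> 4. Use $\lceil C\iota L\rceil$ fresh rounds. Add to $\mathsf{Adv}(x)$ the fraction of draws from $P_x$ that lie in $\mathcal D$, multiplied by $\kappa$.
>
> At the end of the epoch, return $\nu$ if $6\kappa H\le\epsilon/3$. Otherwise halve $\kappa$.

Running Algorithm 1 on the mirrored game gives $\mu$.

**Online self-play.** Online, we cannot schedule the samples. We therefore keep one reference at each dyadic time scale, which extends the reference-advantage decomposition [4] in the spirit of nested variance reduction [26].

Number the episodes $t=0,\dots,K-1$, and let $V^t$ be the value estimate before episode $t$. For each level $0\le j\le\lceil\log_2K\rceil$, put $t_j=2^j\lfloor t/2^j\rfloor$. Only the current snapshots $V^{t_j}$ are stored.

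Here $\iota=\lceil C\log(NHK/\delta)\rceil$. An *accumulator* distributes nonnegative inputs cyclically among $13\iota$ groups and reports

$$\mathsf{LB}=\min_{\text{groups}}\frac{\text{sum of the group}}{\text{size of the group}+1}.$$

This adapts the quantile-of-means estimator of [27].

> **Algorithm 2.** Keep one set of tables for the game and one for the mirrored game, each initialized by $Q_h=V_h=H-h+1$. In episode $t$, each player follows a maximin strategy of its own Q-table. Then update both sets of tables at each visited $x=(h,s,a,b)$, with next state $s'$:
>
> 1. Clear the accumulators $\mathsf{Ref}_j(x)$ and $\mathsf{Adv}_j(x)$ if they were last used before episode $t_j$.
> 2. Feed $H-V^{t_j}_{h+1}(s')$ to $\mathsf{Ref}_j(x)$. Below the top level, feed $(V^{t_{j+1}}_{h+1}-V^{t_j}_{h+1})(s')$ to $\mathsf{Adv}_j(x)$.
> 3. Put $U^t(x)=\min_j\{H-\mathsf{LB}(\mathsf{Ref}_j(x))-\sum_{i<j}\mathsf{LB}(\mathsf{Adv}_i(x))\}$.
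> 4. Set $Q(x)\leftarrow\min\{Q(x),\,r(x)+\max(U^t(x),0)\}$ and $V_h(s)\leftarrow\mathrm{val}\,Q_h(s,\cdot,\cdot)$.
>
> Return the minimizing player's optimal strategies in the final tables: $\nu$ from the game and $\mu$ from the mirrored game.

The exploration rule is that of [25]. It keeps the values monotone, so the coarse correlated equilibrium oracle and min-gap rule of [1] are not needed.

## 4 Theoretical Analysis

### 4.1 Main Results

**Theorem 4.1 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $H$ be sufficiently large, $\epsilon\le H/256$ and $\lambda\ge1$. Suppose that

$$G:=\min\left\{\frac{\epsilon}{\sqrt H},\ \frac{H^{5/4}}{\epsilon\sqrt\lambda}\right\}\ge2\lceil\log_2H\rceil^5 .$$

Then there is a family of discounted turn-based games with $A=B=2$ and $S\le H^{12}$ such that the following holds. Any learner with memory $\lambda N$ that returns an $\epsilon$-Nash equilibrium with probability at least $2/3$ on every game in the family needs at least

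$$\frac{c\,G}{\log^{13}H}\cdot\frac{H^3}{\epsilon^2}$$

synchronous rounds. The returned policies need not be Markov.

**Theorem 4.2 (Upper bound).** For every $\epsilon\in(0,H]$, Algorithm 1 and its mirrored run return a stationary $\epsilon$-Nash equilibrium with probability at least $1-\delta$. They use $\widetilde O(N)$ bits and $\widetilde O(H^3/\epsilon^2+H^{5/2}/\epsilon)$ rounds.

For comparison, the model-based algorithm of [11] needs $\widetilde O(C^\star S(A+B)H^3/\epsilon^2)$ i.i.d. transitions for every $\epsilon\in(0,H]$. Its clipped concentrability coefficient $C^\star$ is at most $AB/(A+B)$ when triples are drawn uniformly. Thus $\widetilde O(H^3/\epsilon^2)$ rounds always suffice with unrestricted memory.

**Corollary 4.3.** Up to logarithmic factors, the worst-case numbers of synchronous rounds are:

| Accuracy | Model-based | Model-free |
|---|---|---|
| $\epsilon\le H^{1/2}$ | $H^3/\epsilon^2$ | $H^3/\epsilon^2$ |
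| $H^{1/2}\le\epsilon\le H^{7/8}$ | $H^3/\epsilon^2$ | $H^{5/2}/\epsilon$ |
| $H^{7/8}\le\epsilon\le H/256$ | $H^3/\epsilon^2$ | between $H^{17/4}/\epsilon^3$ and $H^{5/2}/\epsilon$ |

The separation tolerates substantial extra memory. At $\epsilon=H^{3/4}$, for example, the full gap $H^{1/4}$ persists with $N\sqrt H$ bits.

**Corollary 4.4.**

(i) For a stream of transitions from i.i.d. uniform triples, the number of transitions needed is $\Omega(N)$ times the bound of Theorem 4.1.

(ii) For episodic games under synchronous sampling, the lower bound holds up to logarithmic factors with $G=\min\{\epsilon/\sqrt H,\ H^{3/4}/(\epsilon\sqrt\lambda)\}$.

**Theorem 4.5 (Online self-play).** Algorithm 2 stores $\widetilde O(HSAB)$ numbers. With probability at least $1-\delta$, its Markov output satisfies

$$V^{\dagger,\nu}_1(s_1)-V^{\mu,\dagger}_1(s_1)\le\widetilde O\left(\sqrt{\frac{H^3SAB}{K}}+\frac{H^{5/2}SAB}{K}\right).$$

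### 4.2 Proof Outline

We outline Theorem 4.1 here. All proofs are in the appendices.

**Step I: A chain of keys.** The game has $M$ stages, each with a secret key. In stage $m$, the max-player selects a source of random statements about key $m-1$. A true statement lets it climb a ladder of rewards, and a false one makes it descend. Nearly all sources are fair. A few *needles* favor true statements by a bias $\beta$, and their locations encode key $m$. The min-player can challenge false assertions, so the rules never have to mention the keys.

**Step II: The chain can be long.** A ladder step is worth about $\sqrt H$. A bias $\beta\approx\epsilon/H^{3/2}$ therefore sustains a value advantage of order $\epsilon$. Each stage loses only $O(\sqrt H)$ of this advantage, so it survives $M\approx\epsilon/\sqrt H$ stages.

**Step III: Each key calls for a different statistic.** There are $D\approx\beta^{-2}$ possible keys. A batch of $D$ samples from a source can be simulated from $D$ independent Gaussian statistics. Only the statistic for the correct key carries signal.

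**Step IV: Early samples are lost.** Until it knows key $m-1$, the learner does not know which statistics of stage $m$ to keep. It therefore advances by at most one stage per batch. A learner that stores its data can decode all stages from the same $\widetilde O(D)$ rounds.

## 5 Conclusion

With passively collected data, model-free learning in zero-sum Markov games matches model-based learning up to accuracy $\sqrt H$ and is polynomially worse beyond it. Two questions remain open. The first is the exact rate for $\epsilon>H^{7/8}$. The second is whether a learner that controls its sampling can avoid the term $H^{5/2}/\epsilon$ in online self-play. Our hard games do not settle this, because such a learner can concentrate its samples on the current stage.

# Supplementary Materials

## A Proof of Theorem 4.1

Throughout, $H$ is sufficiently large, and $o(1)$ tends to zero with $H$ uniformly in $\epsilon$ and $\lambda$. Put

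$$\iota=\lceil\log_2H\rceil,\quad W=2^{10\iota},\quad\Lambda=\lceil\sqrt H\rceil,\quad\sigma=\frac1{4\Lambda},\quad\alpha=\frac{16\epsilon}{H},\quad M=\lfloor G/\iota^5\rfloor .$$

Let $D=2^d$ be the largest power of two not exceeding $H/(\iota^8\alpha^2)$. For a standard normal $Z$, let $\beta=\mathbb E\,\mathrm{sign}(Z+\iota^{-2}D^{-1/2})$, so that $\beta\ge1/(2\iota^2\sqrt D)$. The hypotheses give

$$\alpha\le\frac1{16},\qquad2\le M\le\frac{\alpha\Lambda}4,\qquad\frac H{\iota^8}\le D\le H^2,\qquad\frac{\beta\sigma}2\ge\frac{\iota^2\alpha}{32H}.\tag{1}$$

### Step I: The hard games

Let $k_0=0$, and draw keys $k_1,\dots,k_M$ independently and uniformly from $\{0,1\}^d$. Write $\chi_i(k)=(-1)^{\langle i,k\rangle}$.

For each stage $0\le m\le M$, position $j\in[d]$ and bit $c\in\{0,1\}$ there is a *gate* $(m,j,c)$. It is *on* if $k_m(j)=c$ and *off* otherwise. The gate has a state $(m,j,c,\ell)$ at each *level* $\ell\in\{-\Lambda,\dots,\Lambda\}$.

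Every state at level $\ell$ pays $r_\ell=\frac12+\ell\sigma$, except that the on gates of stage $0$ pay $r_\ell+\alpha$ when $|\ell|<\Lambda$. Gate states with $m=0$ or $|\ell|=\Lambda$ are absorbing. From any other gate state, play proceeds through auxiliary states at the same level:

1. The max-player selects one of $W$ *sources* belonging to this gate state.
2. The source draws a *statement* $(i,z)\in\{0,1\}^d\times\{\pm1\}$. The next state records the gate state and the statement, but not the source. We call the statement *true* if $z=\chi_i(k_{m-1})$.
3. The max-player either *concedes*, moving to $(m,j,c,\ell-1)$, or *asserts*. It must concede if no key $k$ has $\chi_i(k)=z$.
4. After an assertion, the min-player either *accepts*, moving to $(m,j,c,\ell+1)$, or *challenges*.
5. After a challenge, the max-player names a key $k$ with $\chi_i(k)=z$. The min-player names a position $j'$, and play moves to $(m-1,j',k(j'),\ell)$.

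All choices are implemented by binary trees. Item 1 takes $10\iota$ moves, and item 5 takes at most $2d\le4\iota$ moves. At the initial state, which has level $0$, the max-player chooses $c$ and moves to $(M,1,c,0)$.

At each nonabsorbing state of an on gate, one source is a *needle*. Its position is uniform and independent of all other choices. A needle draws $i$ uniformly and makes the statement true with probability $(1+\beta)/2$. Every other source draws $(i,z)$ uniformly.

Only the transition laws of the sources depend on the keys and needles. Each gate state has $O(W+D^2d)=O(W)$ auxiliary states, so

$$N=4S=O(M\iota\sqrt H\,W).\tag{2}$$

In particular, $S\le H^{12}$.

### Step II: An equilibrium reveals a bit of the last key

For a state $s$ at level $\ell$, put $w(s)=V^*(s)/H-r_\ell$. At a nonabsorbing state, $w(s)$ equals $\gamma$ times the maximum, minimum or mean of

$$w(s')+(\ell'-\ell)\sigma$$

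over its successors $s'$, where $\ell'$ is the level of $s'$.

**Lemma A.1.** Off gates satisfy $w(m,j,c,\ell)\le m\sigma$. On gates satisfy

$$w(m,j,c,\ell)\ge\psi_m(\ell):=\alpha\left(1-\frac{\ell^2}{\Lambda^2}\right)-3m\sigma .$$

*Proof.* The bounds hold at absorbing states. We induct on $m$. Fix a gate of stage $m\ge1$, and hold its boundary values and the values of stage $m-1$ fixed. Its remaining values are the fixed point of the monotone contraction obtained by composing items 1–5. It suffices to show that this map preserves the claimed bound.

*Off gate.* The min-player accepts true assertions and challenges false ones. After a false assertion, the named key differs from $k_{m-1}$. The min-player can therefore reach an off gate of stage $m-1$.

It follows that a false statement is worth at most $(m-1)\sigma$, whether asserted or conceded. A true statement is worth at most $(m+1)\sigma$. Every source is fair, so the mean is at most $m\sigma$. Discounting preserves these nonnegative upper bounds.

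*On gate.* The max-player selects the needle, asserts exactly the true statements, and names $k_{m-1}$ when challenged. All lower bounds used below are at most $\alpha$, so each discounted move reduces them by at most $\alpha/H$.

We have $|\psi_m(\ell+1)-\psi_m(\ell)|\le2\alpha/\Lambda\le\sigma/2$. A challenge leads to an on gate, so it is worth at least

$$\psi_{m-1}(\ell)-\frac{4\iota\alpha}H\ \ge\ \psi_m(\ell)+2\sigma\ \ge\ \psi_m(\ell+1)+\sigma .$$

The last expression also bounds the value of acceptance from below. Items 1–4 take at most $10\iota+3$ moves. Hence the new value is at least

$$\begin{aligned}
&\frac{1+\beta}2\big(\psi_m(\ell+1)+\sigma\big)+\frac{1-\beta}2\big(\psi_m(\ell-1)-\sigma\big)-\frac{(10\iota+3)\alpha}H\\
&\quad=\psi_m(\ell)-\frac\alpha{\Lambda^2}+\beta\Big(\sigma-\frac{2\alpha\ell}{\Lambda^2}\Big)-\frac{(10\iota+3)\alpha}H\\
&\quad\ge\psi_m(\ell)+\frac{\beta\sigma}2-\frac{(10\iota+4)\alpha}H .
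\end{aligned}$$

By (1), this is at least $\psi_m(\ell)$. ∎

The two optimal Q-values at the initial state therefore differ by at least

$$\gamma H(\alpha-4M\sigma)\ge6\epsilon .$$

An $\epsilon$-Nash equilibrium satisfies $V^{\mu,\dagger}(s_1)\ge V^*(s_1)-\epsilon$. So $\mu$ must choose $c=k_M(1)$ with probability at least $5/6$, and a successful output determines $k_M(1)$.

We now show that after $(M-1)D$ rounds, the learner guesses this bit with probability at most $\frac12+o(1)$.

### Step III: Reduction to Gaussian observations

Divide the rounds into $M-1$ *batches* of $D$ rounds. We enforce the memory bound only between batches.

A *block* $b=(m,j,c,\ell,k)$ consists of a nonabsorbing gate state and a candidate key $k$. It is *active* if its gate is on and $k=k_{m-1}$. In that case, let $J_b\in[W]$ be the position of the needle.

Put $\rho=1/\iota$. A *Gaussian batch* consists of independent vectors $Y_b\in\mathbb R^W$, with

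$$Y_b\sim\mathcal N(\rho e_{J_b},I)\ \text{ if $b$ is active},\qquad Y_b\sim\mathcal N(0,I)\ \text{ otherwise}.$$

Under the *null law*, every block is $\mathcal N(0,I)$.

**Lemma A.2.** The real batches can be simulated from independent Gaussian batches, without knowledge of the keys or needles, with total variation error $o(1)$.

*Proof.* Fix a source. Collect its $D$ coordinates, one per candidate key, and apply the orthogonal matrix $D^{-1/2}(\chi_i(k))_{i,k}$. This gives independent unit-variance normals indexed by $i$. Their means are $\rho\chi_i(k_{m-1})/\sqrt D$ for a needle and zero otherwise.

Let $q=\iota^2$. Adjoin $q-1$ fresh standard normals to each of these variables, and apply a rotation that takes $e_1$ to $q^{-1/2}(1,\dots,1)$. Taking signs gives $q$ independent signs for each $i$. Their mean is $\beta\chi_i(k_{m-1})$ for a needle and zero otherwise.

To produce a transition, draw $i$ uniformly and pair it with its next unused sign. A batch requires $4D$ transitions per source, one per round and action pair. A given $i$ runs out of signs with probability at most $4^q/q!$. This is smaller than every fixed inverse power of $H$, so a union bound completes the proof. ∎

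We may thus give the learner Gaussian batches. By averaging, we may also fix its randomness and that of the simulation.

We will use the following observation twice. Fix the keys and average over the needle positions in $u$ active blocks. The $\chi^2$-divergence of the resulting law from the null law is

$$\left(1+\frac{e^{\rho^2}-1}{W}\right)^u-1 .$$

There are at most $H^3$ active blocks, and $W\ge H^{10}$. Therefore

$$\mathrm{TV}(\text{averaged law},\ \text{null law})\le H^{-3}.\tag{3}$$

### Step IV: A batch leaves almost no trace of stages with unknown keys

Write $\mathsf h^2(P,P')=1-\int\sqrt{dP\,dP'}$. Then $\mathsf h$ is a metric, $\mathsf h^2$ is jointly convex, and

$$\mathsf h^2\le\mathrm{TV}\le\sqrt2\,\mathsf h,\qquad2\mathsf h^2\le\mathrm{KL}.$$

Let $\Theta_m$ consist of $k_m$ and the needle positions of stage $m$, indexed by $(j,\ell)$. These variables are independent across stages. For $t\ge1$, the law of the observations in stages above $t$ is determined by $\Xi=(k_t,\Theta_{t+1},\dots,\Theta_M)$.

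**Lemma A.3.** Let $F$ map the blocks of stages above $t$ in one Gaussian batch to $\lambda N$ bits. Let $P_\Xi$ be the law of $F$ given $\Xi$, and let $P_0$ be its null law. Then

$$\mathbb E_\Xi\,\mathsf h^2(P_\Xi,P_0)\le4H^{-3}+\frac{\lambda N}{DW}.$$

*Proof.* *One block.* For $y\in\mathbb R^W$, let $\mathcal K(y)$ be the softmax of $\rho y$ after clipping each coordinate to $[-1,1]$. Every entry of $\mathcal K(y)$ is at most $e^2/W$. The Jacobian of the softmax at output $p$ is $\mathrm{diag}(p)-pp^\top$, which lies between $0$ and $\mathrm{diag}(p)$ in the semidefinite order. So $\mathcal K$ is $(e^2\rho/W)$-Lipschitz in Euclidean norm.

Let $\Gamma=\mathcal N(0,I)$. For an $a$-Lipschitz function $f$ and any law $\pi$, Gaussian concentration and the variational formula for KL give

$$\mathbb E_\pi f-\mathbb E_\Gamma f\le a\sqrt{2\,\mathrm{KL}(\pi\|\Gamma)}.$$

Apply this to $f=\langle v,\mathcal K\rangle$ for unit vectors $v$. By symmetry, $\mathbb E_\Gamma\mathcal K$ is the uniform law $\mathsf u$. Using $\mathrm{KL}\le\chi^2$, we obtain

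$$\mathrm{KL}(\mathbb E_\pi\mathcal K\,\|\,\mathsf u)\le W\|\mathbb E_\pi\mathcal K-\mathsf u\|_2^2\le\frac{2e^4\rho^2}W\mathrm{KL}(\pi\|\Gamma)\le\frac1W\mathrm{KL}(\pi\|\Gamma).\tag{4}$$

*Fixed keys.* Let $J$ collect the needle positions in stages above $t$. Define an auxiliary joint law of $(J,Y)$ by drawing $Y$ from the null law, and then drawing $J_b\sim\mathcal K(Y_b)$ independently for each active block. Under this law, $J$ is uniform and $F$ has law $P_0$.

Under the true law, the posterior of $J_b$ is the unclipped softmax of $\rho Y_b$. The null probability that any active coordinate is clipped is at most $2H^3We^{-\iota^2/2}\le H^{-3}$. Together with (3), this shows that the two joint laws are within $2H^{-3}$ in total variation.

Now $\mathbb E_J\,\mathsf h^2(P_\Xi,P_0)$ is the squared distance between the true law of $(J,F)$ and the product of the uniform law with $P_0$. The triangle inequality through the auxiliary law gives

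$$\mathbb E_J\,\mathsf h^2(P_\Xi,P_0)\le4H^{-3}+I(J;F),$$

where mutual information is computed under the auxiliary law.

Order all blocks, active or not, in a fixed way. The blocks are independent, and each $J_b$ is generated from $Y_b$ alone. The chain rule, data processing and (4) give

$$I(J;F)\le\sum_{b\text{ active}}I(J_b;F,Y_{<b})\le\frac1W\sum_{b\text{ active}}I(Y_b;F\mid Y_{<b}).$$

*Random keys.* The terms $I(Y_b;F\mid Y_{<b})$ are computed under the null law, so they do not depend on the keys. Their sum over all blocks is $I(Y;F)\le\lambda N$. Each block of a stage above $t$ is active with probability $1/(2D)$. Averaging over the keys proves the lemma. ∎

### Final step

Let $Z_t$ be the memory after batch $t$, and let $\Theta=(\Theta_1,\dots,\Theta_M)$. Let $\mathbb P$ be the law of $(\Theta,Z_1,\dots,Z_{M-1})$. Define $\mathbb Q$ in the same way, except that in batch $t$ the stages above $t$ follow the null law.

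Under $\mathbb Q$, the memory $Z_t$ depends on $\Theta$ only through $\Theta_1,\dots,\Theta_t$. The final guess is therefore correct with probability exactly $1/2$.

Let $\mathsf h_t^2$ be the squared distance between the two conditional laws of $Z_t$ given $(\Theta,Z_{<t})$. Let $X$ be the observations of stages $1,\dots,t$ in batch $t$. These have the same conditional law in both processes. By joint convexity,

$$\mathbb E_{\mathbb Q}\,\mathsf h_t^2\le\mathbb E_{\mathbb Q}\,\Phi(Z_{t-1},X,\Xi).$$

Here $\Phi\in[0,1]$ is the quantity $\mathsf h^2(P_\Xi,P_0)$ of Lemma A.3, for the memory update with $Z_{t-1}$ and $X$ held fixed.

Under $\mathbb Q$, the memory $Z_{t-1}$ and the observations of stages below $t$ depend only on $\Theta_{<t}$ and independent noise. Conditional on these variables and on $\Xi$, the needle positions of stage $t$ are still uniform. By (3), replacing the stage-$t$ observations by null observations changes $\mathbb E\,\Phi$ by at most $H^{-3}$.

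After this replacement, $(Z_{t-1},X)$ is independent of $\Xi$, so Lemma A.3 applies. Using (2) and $D\ge H^3/(512\iota^8\epsilon^2)$, we obtain

$$\mathbb E_{\mathbb Q}\sum_t\mathsf h_t^2\le M\left(5H^{-3}+\frac{\lambda N}{DW}\right)=o(1)+O\left(\frac{\lambda M^2\iota^9\epsilon^2}{H^{5/2}}\right)=o(1).$$

The last step uses $M\le H^{5/4}/(\iota^5\epsilon\sqrt\lambda)$.

Lemma D.1 now gives $\mathrm{TV}(\mathbb P,\mathbb Q)=o(1)$. The success probability, averaged over the family, is at most $\frac12+o(1)<\frac23$. Hence more than

$$(M-1)D=\Omega\left(\frac{GH^3}{\iota^{13}\epsilon^2}\right)$$

rounds are needed. ∎

### Proofs of the corollaries

*Corollary 4.3.* We first recall the two-point argument behind the lower bound of [7]. Let the max-player choose between two states that pay $1$ until they fall into a zero-reward sink. One persists with probability $\gamma$, and the other with probability $\gamma+64\epsilon/H^2$. The two Q-values differ by at least $4\epsilon$. Exchanging the states changes the law of a round by $O(\epsilon^2/H^3)$ in KL. So every learner needs $\Omega(H^3/\epsilon^2)$ rounds.

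Combine this with Theorems 4.1 and 4.2 and with [11]. For polylogarithmic $\lambda$, the two terms defining $G$ cross at $\epsilon=\widetilde\Theta(H^{7/8})$. ∎

*Corollary 4.4(i).* Among $ND/2$ uniform triples, a given triple occurs more than $D$ times with probability at most $e^{-D/6}$. By (1) and a union bound, each batch can therefore simulate $ND/2$ transitions, with total error $o(1)$. The proof above restricted memory only between batches. ∎

*Corollary 4.4(ii).* Given a horizon $H'$, choose $H$ with $2H\ln H=H'$. Draw the needle positions afresh for each time step. Lemma A.1 is unchanged, with its contraction now acting on bounded arrays indexed by level and time.

Replace discounting by a move to a zero-reward sink with probability $1-\gamma$, and stop after $H'$ steps. The initial Q-values change by at most $H\gamma^{H'}\le1/H$. Blocks acquire a time index, at most $H^3$ of them are active, and $N$ grows by a factor $O(H')$. The proof therefore applies with $\lambda$ replaced by $O(\lambda H')$. ∎

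## B Proof of Theorem 4.2

**Step I: Estimation error.** Let $V^{\mathrm{ref}}$ be the value of $V$ at the last reference update. Then $0\le V^{\mathrm{ref}}-V\le(L-1)\kappa\le\sqrt H$.

Each set $\mathcal D$ is fixed before its fresh samples are drawn. Azuma's inequality and a union bound therefore give

$$|\mathsf{Adv}(x)-P_x(V^{\mathrm{ref}}-V)|\le\kappa/2 .$$

Lemma D.3 gives

$$0\le\mathsf{Ref}(x)-P_xV^{\mathrm{ref}}\le\frac\kappa4\left(\sqrt{\frac{\mathrm{Var}_x(V^{\mathrm{ref}})}H}+1\right)\le\frac\kappa4\left(\sqrt{\frac{\mathrm{Var}_x(V)}H}+2\right).$$

That lemma requires $V\in[0,H]$, which holds by Step II until the first failure. Thus, with probability at least $1-\delta/2$, every iteration satisfies

$$0\le Q(x)-r(x)-\gamma P_xV\le\frac\kappa H\mathrm{Var}_x(V)+2\kappa.\tag{5}$$

**Step II: The policy is certified.** The following inequality holds initially:

$$\max_a\mathbb E_{b\sim\nu(s)}[r(x)+\gamma P_xV]\le V(s).$$

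For $s\in\mathcal D$, it is preserved by (5) and the choice of $\nu(s)$. For other states, it is preserved because $V$ only decreases. Hence $V\ge V^{\dagger,\nu}\ge V^*$ throughout.

**Step III: Each epoch halves the error.** Define

$$(\mathcal Tf)(s)=\mathrm{val}_{a,b}\Big[r(x)+\gamma P_xf+\frac\kappa H\mathrm{Var}_x(f)+3\kappa\Big].$$

By (5), an iteration replaces $V$ by a function that is at most $\max\{V-\kappa,\mathcal TV\}$. For a constant $u$, we have $\mathcal T(f+u)=\mathcal Tf+\gamma u$.

The operator $\mathcal T$ is monotone on the convex set of functions of span at most $H$. Indeed, the derivative of the bracket with respect to $f(s')$ is

$$P_x(s')\Big(\gamma+\frac{2\kappa}H\big(f(s')-P_xf\big)\Big)\ge0 .$$

Let $\phi(v)=v-2\kappa v^2/H$. This function is increasing, concave and 1-Lipschitz on $[0,H]$. Since $\gamma\ge\frac12$ and $Q^*(x)^2\le H+\gamma(P_xV^*)^2$, we have

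$$r(x)+\gamma P_x\phi(V^*)+\frac\kappa H\mathrm{Var}_x(\phi(V^*))\le r(x)+\gamma\phi(P_xV^*)\le\phi(Q^*(x))+2\kappa .$$

Average over the min-player's equilibrium strategy and apply Jensen's inequality. This gives $\mathcal T\phi(V^*)\le\phi(V^*)+5\kappa$.

Consequently, if $V\le\phi(V^*)+u$ with $u\ge6\kappa H$, then the next iterate is at most $\phi(V^*)+u-\kappa$.

Suppose an epoch starts with $V\le V^*+12\kappa H$, as the first one does. We may then take $u=14\kappa H$. After $\lceil8H\rceil$ iterations, $V\le V^*+6\kappa H$, which is the starting condition for the next epoch. At termination, $V^{\dagger,\nu}\le V^*+\epsilon/3$. The mirrored run gives $V^{\mu,\dagger}\ge V^*-\epsilon/3$.

**Final step: Resources.** An epoch uses

$$O\left(\iota\,\frac HL\cdot\frac H{\kappa^2}+\iota HL\right)=O\left(\iota\Big(\frac H{\kappa^2}+\frac{H^{3/2}}\kappa\Big)\right)$$

rounds. The last epoch has $\kappa=\Theta(\epsilon/H)$, and the sum over epochs is geometric.

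Each $H-V(s)$ is an integer multiple of $\kappa$, so all sample statistics can be stored as integers with $O(\iota)$ bits. Rounding the stored strategies within total variation $\epsilon/(12H^2)$ changes each best-response value by at most $\epsilon/12$. The final gap is at most $\epsilon$, and the memory is $O(N\iota)$ bits. ∎

## C Proof of Theorem 4.5

Here $N=HSAB$. Primes on tables refer to the mirrored game.

**Step I: Optimism.** The functions fed to a level-$j$ accumulator are determined before episode $t_j$. The next states subsequently observed at $x$ are i.i.d. from $P_x$. Apply Lemma D.2 with a union bound over tables, triples, levels, starting times and sample counts. We work on the resulting event.

Then $U^t(x)\ge P_xV^t_{h+1}$. Since the values only decrease,

$$e^t(x):=Q^t(x)-r(x)-P_xV^t_{h+1}\in[0,H].$$

Backward induction gives $V^t\ge V^{\dagger,\nu}\ge V^*$, where $\nu$ is the minimax policy of $Q^t$. Define

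$$g^t_h=V^t_h+V'^t_h-(H-h+1).$$

This gap is nonincreasing in $t$ and bounds the error of both value tables. The output has Nash gap at most $g^K_1(s_1)$.

**Step II: The error at one triple.** Fix $x$. Write $P=P_x$ and $f^t=V^t_{h+1}$, and let $\mathcal T$ be the set of episodes that visit $x$. For consecutive visits $t<t'$,

$$e^{t'}(x)\le U^t(x)-Pf^t+P(f^t-f^{t'}).$$

Hence $\sum_{t\in\mathcal T}e^t(x)\le2H+\sum_{t\in\mathcal T}(U^t(x)-Pf^t)$.

Let $J$ be a dyadic interval of episodes containing $n_J$ visits. Within $J$, use the level of $J$ in the minimum defining $U^t$. Summing Lemma D.2 over visits, the reference contributes $\lesssim H+\sqrt{n_J\mathrm{Var}_x(f^{\min J})}$.

Next, consider a dyadic interval $I\subseteq J$ with right half $I^+$. The accumulator one level below $I$ receives zero on the left half, and $\Delta_I=f^{\min I}-f^{\min I^+}\ge0$ on the right half. It contributes $\lesssim P\Delta_I+\sqrt{n_IP\Delta_I^2}$.

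At each level, $\sum_I\Delta_I\le f^{\min J}-f^{\max J}$. Cauchy–Schwarz therefore gives, for every constant $c$,

$$\sum_{t\in\mathcal T\cap J}(U^t(x)-Pf^t)\lesssim H+\sqrt{n_J\max_{t\in J}P(f^t-c)^2}.\tag{6}$$

Partition time according to the nonincreasing index

$$i(t)=1+\left\lfloor P(f^t-V^*_{h+1})/\sqrt H\right\rfloor\le1+\sqrt H .$$

On the interval with index $i$, take $c=PV^*_{h+1}+(i-1)\sqrt H$. The quantities $1+P(f^t-c)_+^2$ and $1+P(c-f^t)_+^2$ are both monotone in $t$ and lie in $[1,1+H^2]$.

This interval therefore splits into $O(\iota^2)$ dyadic intervals on which each quantity varies by at most a factor of two. On such an interval $J$, the maximum in (6) is $O(\mathrm{Var}_x(f^t)+H)$ for every $t\in J$. Sum (6) and apply Cauchy–Schwarz with weights $1/i$:

$$\sum_{t\in\mathcal T}e^t(x)\lesssim H^{3/2}+\sqrt{\sum_{t\in\mathcal T}\Big(1+\frac{Pg^t_{h+1}}{\sqrt H}\Big)\big(\mathrm{Var}_x(f^t)+H\big)}.\tag{7}$$

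The same bound holds for the mirrored table.

**Step III: The variance in one episode.** Condition on the history before episode $t$, and omit $t$ from the notation. Define

$$e_h=e(x_h)+e'(x_h),\qquad v_h=\mathrm{Var}_{x_h}(V_{h+1})+\mathrm{Var}_{x_h}(V'_{h+1}),$$

$$\rho_h(s)=\mathbb E\Big[\sum_{u\ge h}e_u\ \Big|\ s_h=s\Big],\qquad\rho=\rho_1(s_1).$$

Each player uses a maximin strategy, so both tables satisfy $V_h(s)\le\mathbb E[Q(x_h)\mid s_h=s]$. Adding the two inequalities and iterating gives $g_h\le\rho_h$.

The same inequality, with Jensen's inequality, gives for each table

$$V_h(s_h)^2-\mathbb E[(P_{x_h}V_{h+1})^2\mid s_h]\le2H\big(1+\mathbb E[e(x_h)\mid s_h]\big).$$

Telescoping the second moments yields

$$\mathbb E\Big[\sum_{u\ge h}v_u\ \Big|\ s_h\Big]\le4H^2+2H\rho_h(s_h).\tag{8}$$

For $z>0$, let $\tau$ be the first step with $g_\tau(s_\tau)>z$. Then

$$z\,\mathbb P(\tau\le H)\le\mathbb E[\rho_\tau(s_\tau);\,\tau\le H]\le\rho .$$

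Use (8) from step $\tau$ onward, and $v_{\tau-1}\le H^2$ for the preceding step. This gives

$$\mathbb E\sum_hv_h\mathbf 1\{g_{h+1}(s_{h+1})>z\}\le5H^2\min\{1,\rho/z\}+2H\rho .$$

Integrating over $z\in[0,H]$ shows that $\mathbb E\sum_hv_hP_{x_h}g_{h+1}\lesssim H^2(1+\rho)$. We also have $\mathbb E\sum_hP_{x_h}g_{h+1}\le H\rho$. Therefore

$$X:=\sum_h\Big(1+\frac{P_{x_h}g_{h+1}}{\sqrt H}\Big)(v_h+H)\qquad\text{satisfies}\qquad\mathbb EX\lesssim H^2+H^{3/2}\rho .$$

**Final step.** Let $R$ be the sum of $\rho$ over all episodes. In each episode, $\sum_he_h\le2H^2$ and $X\le4H^{7/2}$. Apply Lemma D.4 to both sequences, setting them to zero after the first failure in Step I. Summing (7) over the $N$ triples gives

$$R\lesssim NH^{3/2}+\sqrt{N\big(KH^2+H^{3/2}R+H^{7/2}\big)} .$$

Since $N\ge H$, it follows that $R\lesssim\sqrt{NKH^2}+NH^{3/2}$. Finally, $g^K_1(s_1)\le R/K$, because the gap is nonincreasing and $g_1\le\rho_1$ in every episode. ∎

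## D Supporting Lemmas

The first lemma is a weak form of the subadditivity of Hellinger distance [30].

**Lemma D.1.** Let $\mathbb P$ and $\mathbb Q$ be laws of a finite-valued sequence $(\Theta,Z_1,\dots,Z_p)$ with the same law of $\Theta$. Let $\mathsf h_t^2$ be the squared distance between their kernels for $Z_t$. If $\mathbb E_{\mathbb Q}\sum_t\mathsf h_t^2\le\xi$ with $0<\xi\le1$, then $\mathrm{TV}(\mathbb P,\mathbb Q)\le4\xi^{1/3}$.

*Proof.* Put $\tau=\xi^{2/3}$. Let $\mathbb P'$ use the kernel of $\mathbb P$ at step $t$ if $\sum_{u\le t}\mathsf h_u^2\le\tau$, and the kernel of $\mathbb Q$ otherwise.

Along every path, the squared distances between the kernels of $\mathbb P'$ and $\mathbb Q$ sum to at most $\tau$. Backward induction using $(1-a)(1-b)\ge1-a-b$ gives $\mathsf h^2(\mathbb P',\mathbb Q)\le\tau$. Thus $\mathrm{TV}(\mathbb P',\mathbb Q)\le\sqrt{2\tau}$.

The laws $\mathbb P$ and $\mathbb P'$ agree on paths with $\sum_t\mathsf h_t^2\le\tau$. By Markov's inequality, the remaining paths have $\mathbb P'$-probability at most $\xi/\tau+\sqrt{2\tau}$. The triangle inequality completes the proof. ∎

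**Lemma D.2.** Feed an accumulator $n$ i.i.d. nonnegative inputs with mean $m$ and variance $v$. With probability at least $1-(13\iota+1)e^{-\iota}$,

$$0\le m-\mathsf{LB}\le C\left(\iota\sqrt{v/n}+\iota^2m/n\right).$$

*Proof.* Feige's inequality [28] states that a sum of $n'$ such variables is at most $(n'+1)m$ with probability at least $1/13$. Hence $\mathsf{LB}>m$ has probability at most $(12/13)^{13\iota}\le e^{-\iota}$.

For the other direction, each input $X$ satisfies $m-X\le m$. By the one-sided Bernstein inequality, a group of size $n'$ has sum at least $n'm-\sqrt{2n'v\iota}-m\iota$, except with probability $e^{-\iota}$. Every group has $n'+1\ge n/(13\iota)$, which gives the bound. ∎

**Lemma D.3 ([29], Theorems 4 and 10).** Take $n\ge2$ i.i.d. variables in $[0,H]$ with mean $m$ and variance $v$. Let $\hat m$ and $\hat v$ be their sample mean and sample variance. With probability $1-O(e^{-\iota})$, the upper confidence bound

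$$\hat m+\sqrt{\frac{2\hat v\iota}n}+\frac{7H\iota}{3(n-1)}$$

lies between $m$ and $m+O(\sqrt{v\iota/n}+H\iota/n)$.

**Lemma D.4 (Martingale Chernoff bound).** Let $X_1,\dots,X_K\in[0,b]$ be adapted, with conditional means $m_t$. With probability at least $1-2e^{-\iota}$,

$$\sum_tX_t\le2\sum_tm_t+2b\iota\qquad\text{and}\qquad\sum_tm_t\le2\sum_tX_t+2b\iota .$$
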